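# A short proof of the primal–dual relation for dual-based decomposition methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beck, Tetruashvili, Vaisbourd and Shemtov studied the minimization, over a Euclidean space, of a strongly convex function plus finitely many convex functions, all closed and proper. For two ways of recovering a primal vector from a dual one, they bounded the squared distance to the minimizer by a multiple of the dual objective gap. We prove both cases, with the same constant, by one chain of three inequalities. The proof needs no splitting variables, auxiliary minimizers or case distinction. It allows any subset of the summands to be treated exactly, and the original relative interior condition is relaxed to feasibility.

*Keywords:* Dual-based methods; Primal recovery; Affine minorants

## 1. Introduction

### 1.1. The basic setting

This note concerns the problem

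$$(\mathrm P)\qquad \min_{\mathbf x\in\mathbb E}\Big\{\Phi(\mathbf x)\equiv f(\mathbf x)+\sum_{j=1}^m\psi_j(\mathbf x)\Big\},$$

posed on a finite-dimensional Euclidean space $\mathbb E$ under the following hypotheses.

**Assumption 1.**

- $f:\mathbb E\to(-\infty,\infty]$ is closed, proper and $\sigma$-strongly convex, with $\sigma>0$.
- $\psi_1,\dots,\psi_m:\mathbb E\to(-\infty,\infty]$ are closed, proper and convex.
- $\Phi$ is finite at some point.

A closed proper strongly convex function has exactly one minimizer [3, Theorem 5.25]. We write $\mathbf x^*$ for that of $\Phi$. With $g^*(\mathbf u)=\sup_{\mathbf x}\{\langle\mathbf u,\mathbf x\rangle-g(\mathbf x)\}$ denoting the conjugate of $g$, the dual of (P) is

$$(\mathrm D)\qquad q_{\rm opt}=\sup_{\mathbf y\in\mathbb E^m}\Big\{q(\mathbf y)\equiv-f^*\Big(-\sum_{j=1}^m\mathbf y_j\Big)-\sum_{j=1}^m\psi_j^*(\mathbf y_j)\Big\}.$$

The main theorem of Beck, Tetruashvili, Vaisbourd and Shemtov [5, Theorem 3.1] is the estimate

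$$\|\bar{\mathbf x}-\mathbf x^*\|^2\le\frac2\sigma\big(q_{\rm opt}-q(\bar{\mathbf y})\big).\tag{1.1}$$

Here $\bar{\mathbf y}$ is dual feasible, and $\bar{\mathbf x}$ is the primal vector associated with it by either the dual block proximal gradient (DBPG) method or the dual alternating minimization (DAM) method. They require the relative interiors of the domains of $f,\psi_1,\dots,\psi_m$ to intersect, which implies the last item of Assumption 1.

Our proof rests on one observation: in both cases, $\bar{\mathbf x}$ minimizes a $\sigma$-strongly convex function lying between the constant $q(\bar{\mathbf y})$ and the objective $\Phi$.

### 1.2. Paper layout

Section 2 gives a common formula for the two primal vectors and recalls two classical facts. Section 3 proves (1.1) and deduces the transfer of convergence rates from the dual to the primal sequence. Section 4 contains two examples, one on the sharpness of the constant and one on an attainment issue that our proof avoids.

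### 1.3. Literature review

The DBPG case of (1.1) goes back to Beck and Teboulle [4, proof of Theorem 4.1]; a textbook treatment is [3, Lemma 12.7]. The proof in [5] cites [4] for that case and handles the DAM case separately. It introduces copies $\mathbf z_j$ of the variable, selects a minimizer for each copy, and forms a partial Lagrangian. The two parts of this Lagrangian are estimated separately, and its minimum is compared with that of the full Lagrangian by imposing a constraint $\mathbf z_i=\mathbf x$. This is the only earlier proof of the full statement that we know.

Shorter arguments exist in special cases. For linear equality constraints, one can apply quadratic growth directly to the Lagrangian; see, e.g., [1, Lemma 8]. The closest work to ours treats $f=\frac12\|\cdot-\mathbf x_0\|^2$. There Pang [8, (2.15)], following Gaffke and Mathar [7], obtains the DBPG case by applying the Fenchel–Young inequality and completing a square. Antil [2, Propositions 3.1 and 3.2] gives a related calculation in Hilbert space. Pang also considers exact steps on several blocks, which he links to the DBPG formula through optimality conditions when the block optimum is attained [8, Proposition 2.4].

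The use of Fenchel–Young is therefore not ours, and neither is the standard reading of a dual value as the minimum of a lower model (see, e.g., [6]). For the DBPG vector with quadratic $f$ as above, our argument is essentially that of [7,8]. The simplification is to keep the exactly treated summands inside the lower model, and to bound its minimum rather than compute it. The full theorem then takes no more steps than this special case, and the DAM vector needs neither its own argument nor a reduction to the DBPG vector.

## 2. Dual-based primal vectors

### 2.1. Recovery formulas

For $\bar{\mathbf y}\in\mathbb E^m$ and $I\subseteq\{1,\dots,m\}$, set

$$\bar{\mathbf x}=\operatorname*{argmin}_{\mathbf x\in\mathbb E}\Big\{f(\mathbf x)+\sum_{j\in I}\psi_j(\mathbf x)+\sum_{j\notin I}\langle\bar{\mathbf y}_j,\mathbf x\rangle\Big\}.\tag{2.1}$$

Under Assumption 1 the function in braces is closed, proper and $\sigma$-strongly convex, so $\bar{\mathbf x}$ is well defined. The two cases of [5] are:

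- **DBPG:** $I=\emptyset$, which is formula (3.3) there.
- **DAM:** $I=\{i\}$, which is formula (3.4) there.

### 2.2. Two classical facts

Both facts below are also used in [5], where they are taken as known. We include proofs for completeness, and to show that the second needs no relative interior condition.

**Quadratic growth.** *If $h$ is proper and $\sigma$-strongly convex with minimizer $\bar{\mathbf x}$, then*

$$h(\bar{\mathbf x})+\frac\sigma2\|\bar{\mathbf x}-\mathbf x\|^2\le h(\mathbf x)\qquad\text{for all }\mathbf x\in\mathbb E.\tag{2.2}$$

*Proof.* For $\mathbf x\in\operatorname{dom}h$ and $t\in(0,1)$,

$$h(\bar{\mathbf x})\le h\big(t\mathbf x+(1-t)\bar{\mathbf x}\big)\le th(\mathbf x)+(1-t)h(\bar{\mathbf x})-\frac\sigma2t(1-t)\|\bar{\mathbf x}-\mathbf x\|^2.$$

Subtract $h(\bar{\mathbf x})$, divide by $t$, and let $t\downarrow0$. □

**Zero duality gap.** *Under Assumption 1,*

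$$\Phi(\mathbf x^*)=q_{\rm opt}.\tag{2.3}$$

*Proof.* Recall that if $g$ is closed, proper and convex, then so is $g^*$, and $g^{**}=g$ [9, Theorem 12.2]. The function

$$v(\mathbf u)=\inf_{\mathbf y\in\mathbb E^m}\Big\{f^*\Big(\mathbf u-\sum_j\mathbf y_j\Big)+\sum_j\psi_j^*(\mathbf y_j)\Big\}$$

is convex, being a partial infimum of a jointly convex function. Substituting $\mathbf u=\mathbf w+\sum_j\mathbf y_j$ separates the supremum defining $v^*$ and gives $v^*=f^{**}+\sum_j\psi_j^{**}=\Phi$.

We have $v>-\infty$ because $v^*(\mathbf x^*)$ is finite. We have $v<\infty$ because each $\psi_j^*$ is proper and, by strong convexity, $f^*$ is finite everywhere. Thus $v$ is real-valued and convex, hence continuous, and $v=v^{**}=\Phi^*$. Evaluating at $\mathbf 0$ gives $-q_{\rm opt}=-\Phi(\mathbf x^*)$. □

## 3. Convergence analysis

### 3.1. The primal–dual relation

Taking $I=\emptyset$ and $I=\{i\}$ in the next result gives all of [5, Theorem 3.1].

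**Theorem 3.1** (Primal–dual relation). *Suppose that Assumption 1 holds and that $\bar{\mathbf y}_j\in\operatorname{dom}\psi_j^*$ for every $j$. For any $I\subseteq\{1,\dots,m\}$, the vector $\bar{\mathbf x}$ in (2.1) satisfies*

$$\|\bar{\mathbf x}-\mathbf x^*\|^2\le\frac2\sigma\big(q_{\rm opt}-q(\bar{\mathbf y})\big).$$

**Proof.** Let $\ell_j(\mathbf x)=\langle\bar{\mathbf y}_j,\mathbf x\rangle-\psi_j^*(\bar{\mathbf y}_j)$. The definition of $\psi_j^*$ gives $\ell_j\le\psi_j$, and that of $f^*$ gives $q(\bar{\mathbf y})\le f+\sum_j\ell_j$. Hence, everywhere on $\mathbb E$,

$$q(\bar{\mathbf y})\ \le\ h\equiv f+\sum_{j\in I}\psi_j+\sum_{j\notin I}\ell_j\ \le\ \Phi.$$

Up to a finite additive constant, $h$ is the $\sigma$-strongly convex function that $\bar{\mathbf x}$ minimizes in (2.1). By (2.2) and (2.3),

$$q(\bar{\mathbf y})\ \le\ h(\bar{\mathbf x})\ \le\ h(\mathbf x^*)-\frac\sigma2\|\bar{\mathbf x}-\mathbf x^*\|^2\ \le\ q_{\rm opt}-\frac\sigma2\|\bar{\mathbf x}-\mathbf x^*\|^2.\qquad\square$$

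### 3.2. Rates of convergence of the primal sequence

The deterministic and randomized rate results [5, Theorems 3.2 and 3.3] follow as they do there, now for arbitrary index sets.

**Corollary 3.2.** *Suppose that Assumption 1 holds. For each $k$, let $\mathbf y^k_j\in\operatorname{dom}\psi_j^*$ for all $j$, and let $\mathbf x^k$ be obtained from $\mathbf y^k$ by (2.1) with some index set $I_k$.*

*(a) If $q_{\rm opt}-q(\mathbf y^k)\le\theta(k)$, then $\|\mathbf x^k-\mathbf x^*\|^2\le2\theta(k)/\sigma$.*

*(b) If $\mathbf y^k$, $I_k$ and $\mathbf x^k$ are random variables and $\mathsf E[q_{\rm opt}-q(\mathbf y^k)]\le\theta(k)$, then $\mathsf E\|\mathbf x^k-\mathbf x^*\|^2\le2\theta(k)/\sigma$.*

**Proof.** Apply Theorem 3.1 to $\mathbf y^k$ and $I_k$. For (b), do so for each realization and take expectations. □

## 4. Examples

Both examples have $\mathbb E=\mathbb R$, $m=2$ and $f(x)=\frac\sigma2x^2$, and both satisfy the relative interior condition of [5].

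### 4.1. Sharpness of the constant

Let $\psi_1=0$, let $\psi_2$ be the indicator function of $\{0\}$, and take $\bar{\mathbf y}=(0,t)$ with $t\ne0$. Then $x^*=0$, $q_{\rm opt}=0$ and $q(\bar{\mathbf y})=-t^2/(2\sigma)$. Both $I=\emptyset$ and $I=\{1\}$ give $\bar x=-t/\sigma$, so each side of (1.1) equals $t^2/\sigma^2$. The factor $2/\sigma$ therefore cannot be reduced for either recovery formula.

### 4.2. Nonexistence of the auxiliary minimizers

The proof in [5, (3.6)] selects $\bar{\mathbf z}_j\in\operatorname{argmin}_{\mathbf z}\{\psi_j(\mathbf z)-\langle\bar{\mathbf y}_j,\mathbf z\rangle\}$. The hypothesis $\bar{\mathbf y}_j\in\operatorname{dom}\psi_j^*$ makes this infimum finite, but does not ensure that it is attained. For $\psi_1(z)=\psi_2(z)=e^z$ and $\bar{\mathbf y}=(0,0)$, we have $\psi_j^*(0)=0$, yet no $\bar z_j$ exists.

That proof can be completed with approximate minimizers and a passage to the limit. The proof of Theorem 3.1 uses only the numbers $\psi_j^*(\bar{\mathbf y}_j)$, so it covers such points as written.
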